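# Weak Quasi-Convexity: Nearly Optimal Dimension-Free Algorithms and the Cost of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to logarithmic factors, the oracle complexity of approaching an $\varepsilon$-stationary point of a Lipschitz weakly quasi-convex function. This class, recently introduced by Dey and Reich, contains all Lipschitz weakly convex and quasi-convex functions. Its members need not be Clarke regular, and their proximal subproblems need not be convex. We give a deterministic method that uses $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ values and subgradients in every dimension. Up to the logarithmic factor, this is the optimal rate for the much smaller weakly convex class. With stochastic subgradients alone, we show that $\widetilde O(\varepsilon^{-6})$ samples suffice and that every randomized algorithm needs $\Omega(\varepsilon^{-6})$. Thus noise, which leaves the complexity of weakly convex optimization unchanged, raises the optimal exponent from $4$ to $6$ under weak quasi-convexity.

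## 1 Introduction

### 1.1 Background and motivation

A basic goal of nonsmooth nonconvex optimization is to compute a point close to another point that has a small subgradient. For general Lipschitz functions, Kornowski and Shamir [15] proved that this requires a number of queries exponential in the dimension.

The standard positive result concerns $\rho$-weakly convex, $L$-Lipschitz functions with initial gap $\Delta$. For these, Davis and Drusvyatskiy [8] showed that $O(\rho\Delta L^2\varepsilon^{-4})$ stochastic subgradients suffice. Li and Pan [16] recently proved that this order is optimal even for exact oracles; see also [17, 18].

Beyond weak convexity, the dimension-free theory mostly uses Goldstein's weaker notion of stationarity. It only asks for a small convex combination of nearby subgradients [6, 13, 22]. For general Lipschitz functions, even this goal requires randomization [12]. Noise again leaves the optimal rate unchanged, at least for zero-respecting algorithms [14].

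Dey and Reich [9] introduced weakly quasi-convex functions by allowing a quadratic error in the quasi-convexity inequality. They derived first- and second-order conditions and proposed an algorithmic study of the class. More general error terms appear in [1].

The weakly convex theory does not carry over, because it rests on the convexity of $f+\frac\rho2\|\cdot\|^2$. For a weakly quasi-convex $f$, this function need not even be quasi-convex [9, Example 3.4]. Normalized subgradient methods for quasi-convex functions [11, 20] rely on a half-space that separates the iterate from a global minimizer, and this is also unavailable. To our knowledge, no dimension-free complexity bound was known for the class.

### 1.2 Our contributions

We seek a point within distance $\varepsilon/\rho$ of a point with a Fréchet subgradient of norm at most $\varepsilon$. For small $\varepsilon$, our results are as follows.

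1. A deterministic method finds such a point with $O(\rho\Delta L^2\varepsilon^{-4}\log^2(L/\varepsilon))$ exact oracle calls (Theorem 3.1).
2. A version of the method that sees only stochastic subgradients, with second moment at most $L^2$, uses $\widetilde O(\rho\Delta L^4\varepsilon^{-6})$ calls (Theorem 4.1).
3. Both exponents of $\varepsilon$ are optimal among all randomized algorithms. When $\Delta\le L^2/\rho$, the dependence on all four parameters is optimal up to logarithms. The stochastic lower bound holds even if exact function values are supplied (Theorem 5.1).

| Lipschitz class | Exact oracle | Stochastic oracle |
|---|---|---|
| Weakly convex [8, 16] | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-4})$ |
| Weakly quasi-convex (this paper) | $\widetilde\Theta(\varepsilon^{-4})$ | $\widetilde\Theta(\varepsilon^{-6})$ |
| Arbitrary [15] | exponential in the dimension | exponential in the dimension |

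The exact-oracle lower bound is already known for weakly convex functions [16]. The two upper bounds and the stochastic lower bound are new.

### 1.3 Notations

We use the Euclidean norm and write $\bar B(x,t)$ for a closed ball, $e_i$ for a coordinate vector, and $t_+=\max\{t,0\}$. The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_k)$ with $x_k\to x$. The Fréchet subdifferential $\hat\partial f(x)\subset\partial f(x)$ consists of the vectors $v$ with $f(x+u)\ge f(x)+\langle v,u\rangle-o(\|u\|)$. Constants in $O(\cdot)$ are absolute, and a tilde hides logarithmic factors.

### 1.4 The organization of this paper

Section 2 states the problem and collects auxiliary lemmas. Section 3 presents the method and the deterministic bound. Section 4 treats stochastic subgradients. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

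### 2.1 The problem

**Definition 2.1** ([9]). A function $f:\mathbb R^n\to\mathbb R$ is *$\rho$-weakly quasi-convex* if, for all $x,y$ and $\lambda\in[0,1]$,
$$f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}+\frac\rho2\lambda(1-\lambda)\|y-x\|^2.\tag{2.1}$$
We denote by $\mathcal F_n(L,\rho,\Delta)$ the set of such functions that are $L$-Lipschitz and satisfy $f(0)-\inf f\le\Delta$.

**Definition 2.2.** A point $x$ is *nearly $\varepsilon$-stationary* if there are $y\in\bar B(x,\varepsilon/\rho)$ and $v\in\hat\partial f(y)$ with $\|v\|\le\varepsilon$.

A smaller distance can be prescribed by increasing $\rho$. Our lower bounds also hold with $\partial f$ in place of $\hat\partial f$.

**Definition 2.3.** An *exact oracle* returns $f(x)$ and an arbitrary $g\in\partial f(x)$. A *stochastic oracle* returns only a random vector $G(x)$. This vector is a measurable function of $x$ and of fresh independent randomness, and it satisfies
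$$\mathbb E\|G(x)\|^2\le L^2,\qquad \mathbb EG(x)\in\partial f(x),$$
with $\mathbb EG(x)=\nabla f(x)$ wherever $f$ is differentiable.

The last requirement is automatic for Clarke regular functions, and hence for weakly convex ones.

**Lemma 2.1.** *Let $h_1,\dots,h_m$ be $\rho$-weakly convex, and let $\varphi_1,\dots,\varphi_m:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Then $\max_i\varphi_i\circ h_i$ is $\rho$-weakly quasi-convex.*

*Proof.* Each $h_i$ satisfies (2.1). Apply $\varphi_i$, use $\varphi_i(a+t)\le\varphi_i(a)+t$ for $t\ge0$, and take the maximum. ∎

**Example 2.1.** Let the functions $c_i$ have $\rho$-Lipschitz gradients, and let $\varphi$ be a nondecreasing $1$-Lipschitz link function, such as a ReLU. By Lemma 2.1, the fitting error $\max_i|\varphi(c_i(x))-b_i|$ is $\rho$-weakly quasi-convex.

Already $f(x)=|x_+-1|$ fails to be Clarke regular. Moreover, for every $a>1$, the function $f(x)+a(x+\frac1{4a})^2$ has exactly the two minimizers $\pm\frac1{4a}$. So even a very strong proximal term does not restore convexity.

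### 2.2 Auxiliary lemmas

Let $f\in\mathcal F_n(L,\rho,\Delta)$ and $0<\varepsilon\le L$. In the proofs up to the end of Section 4, we replace $f$ by $x\mapsto\rho\varepsilon^{-2}f(\varepsilon x/\rho)$. Then $\rho=\varepsilon=1$, and the Lipschitz constant and the gap become
$$K=L/\varepsilon\ge1,\qquad\bar\Delta=\rho\Delta/\varepsilon^2.$$
We say "nearly stationary" for "nearly $1$-stationary".

**Lemma 2.2.** *If $x_0$ is not nearly stationary and $\bar B(p,t)\subset\bar B(x_0,1)$, then $\min_{\bar B(p,t)}f\le f(p)-t$.*

*Proof.* For $a>0$, minimize $f(y)+\sqrt{a^2+\|y-p\|^2}$ over $\bar B(p,t)$. At an interior minimizer, $f$ would have a Fréchet subgradient of norm less than $1$. Hence a minimizer $y$ lies on the boundary, and $f(y)+t\le f(p)+a$. Let $a\downarrow0$. ∎

The next lemma is a nonsmooth, quantitative form of [9, Proposition 3.1].

**Lemma 2.3.** *Suppose that $x_0$ is not nearly stationary and $\|z-x_0\|<1$. Suppose also that $f<f(z)$ on a ball $\bar B(y,m)\subset\bar B(z,D)$, where $D^2\le m$. Then*
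$$\langle g,z-y\rangle\ge\frac m2\max\{\|g\|,1\}\qquad\text{for all }g\in\partial f(z).$$

*Proof.* The vectors satisfying this inequality form a convex set. It therefore suffices to treat $g=\lim\nabla f(z_k)$ with $z_k\to z$. Gradients are Fréchet subgradients, so $\|g\|\ge1$.

Put $y'=y+mg/\|g\|$. For large $k$ we have $f(y')<f(z_k)$. Apply (2.1) to $z_k$ and $y'$, subtract $f(z_k)$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $\langle\nabla f(z_k),y'-z_k\rangle\le\frac12\|y'-z_k\|^2$. In the limit,
$$\langle g,z-y\rangle\ge m\|g\|-D^2/2\ge m\|g\|/2.\qquad∎$$

We also need the regret bound for dual averaging [21], with one extra term retained.

**Lemma 2.4.** *Let $\beta,\eta>0$, and let $\Pi$ be the projection onto $\bar B(0,2\beta)$. Given finitely many vectors $v_k$, put $w_k=-\Pi(\eta\sum_{i<k}v_i)$ and $V=\sum_kv_k$. If $\|b\|\le\beta$, then*
$$\sum_k\langle v_k,w_k-b\rangle+\beta\|V\|\le\frac{2\beta^2}\eta+\frac\eta2\sum_k\|v_k\|^2.$$

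*Proof.* The function $\Phi(u)=\max_{\|w\|\le2\beta}\{\langle u,w\rangle-\|w\|^2/(2\eta)\}$ vanishes at $0$ and has the $\eta$-Lipschitz gradient $\Pi(\eta u)$. Therefore
$$2\beta\|V\|-\frac{2\beta^2}\eta\le\Phi(V)\le-\sum_k\langle v_k,w_k\rangle+\frac\eta2\sum_k\|v_k\|^2.$$
Combine this with $-\langle V,b\rangle\le\beta\|V\|$. ∎

## 3 A multiscale descent method

Lemma 2.2 provides, at distance $t$, a ball of radius about $t/K$ on which $f$ is lower. Lemma 2.3 applies to that ball only when $t=O(1/K)$. Used at a single scale, the two lemmas thus yield a decrease of order $1/K$ for every $K^2$ subgradient steps. This leads to the exponent $5$.

To do better, we take a low ball at constant distance and repeatedly halve it towards more and more recent iterates. Each halving incurs the error in (2.1). We pay for that error with a short descent, whose length is of the order of the *square* of the remaining distance.

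### 3.1 The method

Set
$$r=\frac1{64},\quad J=\lceil\log_2(2K)\rceil,\quad\ell=J+1,\quad S=4^J,\quad d=2^{-J}r,\quad\mu=\frac d{48K},\quad\eta=\frac\mu\ell.$$
Then $S<16K^2$ and $d\le1/(128K)$. Let $\alpha_j=2^{-j-1}$ for $0\le j<J$, and let $\alpha_J=2^{-J}$. Put $r_j=4^{j-J}r$ and $\beta_j=\alpha_jr_j$. These numbers satisfy
$$\sum_{i\ge j}\alpha_i=2^{-j},\qquad\frac{2^{j-1}r}S\le\beta_j\le\frac{2^jr}S,\qquad\sum_j\beta_j\le\frac32d.\tag{3.1}$$

Let $\Pi_j$ be the projection onto $\bar B(0,2\beta_j)$. Let $\mathcal I_j$ be the partition of $\{0,\dots,S-1\}$ into consecutive intervals of length $4^j$, called *$j$-blocks*. The first element of the $j$-block containing $s$ is $[s]_j=4^j\lfloor s/4^j\rfloor$.

**Algorithm 1** (one run from a center $x_0$). Set $s=0$ and $V_0=\dots=V_J=0$. For $k=1,2,\dots$, perform the following steps.

1. Form the trial point
$$z_k=\sum_{j=0}^J\Big(\alpha_jx_{[s]_j}-\Pi_j(\eta V_j)\Big)\tag{3.2}$$
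and obtain an estimate $F_k$ of $f(z_k)-f(x_0)$.
2. If $F_k\le-(s+1)r_0/2$, *accept*: increase the counter $s$ by one, set $x_s=z_k$, and reset $V_j=0$ for every $j$ with $4^j\mid s$. If $s=S$, return $x_S$.
3. Otherwise *reject*: obtain a direction $v_k$ and add it to every $V_j$.

Note that $z_1=x_0$. We impose two conditions on the estimates and the directions.

- **(A1)** $F_1=0$ and $F_{k+1}-F_k\le f(z_{k+1})-f(z_k)$.
- **(A2)** Conditionally on everything that precedes $v_k$, we have $\mathbb E\|v_k\|^2\le1$ and $\mathbb Ev_k=\omega g/\max\{\|g\|,1\}$, for some $g\in\partial f(z_k)$ and $\omega\ge1/6$.

With an exact oracle, we take $F_k=f(z_k)-f(x_0)$ and $v_k=g/\max\{\|g\|,1\}$.

### 3.2 Geometry of the trial points

For a value $s<S$ of the counter, define
$$p_j=x_{[s]_j},\qquad c_j=2^j\sum_{i\ge j}\alpha_ip_i,\qquad B_j=\bar B(c_j,3\cdot2^jd).$$
These objects depend on $s$ only through its $j$-block. Moreover,
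$$B_J=\bar B(x_0,3r),\qquad B_j=\tfrac12(p_j+B_{j+1})\quad(j<J).\tag{3.3}$$

**Lemma 3.1.** *We have $p_j\in B_{j+1}$ for $j<J$, and $B_0\subset B_1\subset\dots\subset B_J$. Every trial point formed with counter $s$ lies in $B_0$.*

*Proof.* The last assertion follows from (3.1) and (3.2). By (3.3), the relation $p_j\in B_{j+1}$ implies $p_j\in B_j\subset B_{j+1}$. Also, $p_J=x_0\in B_J$.

We prove $p_j\in B_{j+1}$ by induction on $s$ and, for fixed $s$, by downward induction on $j$. If $[s]_j=[s]_{j+1}$, then $p_j=p_{j+1}\in B_{j+1}$. Otherwise, $s'=[s]_j-1$ lies in the same $(j+1)$-block as $s$, and $p_j$ was a trial point with counter $s'$. Thus $p_j\in B_0(s')\subset B_{j+1}(s')=B_{j+1}(s)$. ∎

For the analysis only, let $q_j$ be the lexicographically first minimizer of $f$ on $\bar B(p_j,r_j)$. Put
$$y=\sum_j\alpha_jq_j.$$
The point $q_j$ is fixed throughout a $j$-block and is determined when that block begins.

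**Lemma 3.2.** *Assume (A1), and suppose that $x_0$ is not nearly stationary. At every rejected trial point $z$,*
$$\langle g,z-y\rangle\ge6\mu\max\{\|g\|,1\}\qquad\text{for all }g\in\partial f(z).$$

*Proof.* Let $z=z_k$. Each $p_j$ equals some $z_{k'}$ with $k'\le k$ and $F_{k'}\le-[s]_jr_0/2$. By (A1) and the rejection,
$$f(z)-f(p_j)\ge F_k-F_{k'}>-(s+1-[s]_j)\frac{r_0}2\ge-\frac{r_j}2.$$
By Lemma 3.1, $\bar B(p_j,r_j)\subset\bar B(x_0,4r)$. Lemma 2.2 therefore gives
$$f(q_j)\le f(p_j)-r_j\le f(z)-r_j/2.\tag{3.4}$$

Let $m=d/(4K)=12\mu$ and $\|e\|\le m$. Define
$$y_J=q_J+2^Je,\qquad y_j=\tfrac12(q_j+y_{j+1})\quad(j<J).$$
Then $y_0=y+e$, and (3.1) gives
$$\|y_j-c_j\|=2^j\Big\|e+\sum_{i\ge j}\alpha_i(q_i-p_i)\Big\|\le2^{j+1}d.\tag{3.5}$$
Since $p_j\in B_{j+1}$ and $r_j\le2^jd$, it follows that
$$\|y_{j+1}-q_j\|\le\|y_{j+1}-c_{j+1}\|+\|c_{j+1}-p_j\|+r_j\le11\cdot2^jd.$$

We claim that $f(y_j)\le f(z)-r_j/4$ for all $j$. For $j=J$, this follows from (3.4) and $K2^Jm=r/4$. Suppose that it holds for $j+1$. Then $f(y_{j+1})$ and $f(q_j)$ are both at most $f(z)-r_j/2$. Using (2.1) with $\lambda=\frac12$ and the identity $4^jd^2=rr_j$, we get
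$$f(y_j)\le f(z)-\frac{r_j}2+\frac{121}8\,rr_j\le f(z)-\frac{r_j}4.$$
This proves the claim.

Taking $j=0$ shows that $f<f(z)$ on $\bar B(y,m)$. By (3.5) and $z\in B_0$, this ball lies in $\bar B(z,5d)$. Since $25d^2\le m$, Lemma 2.3 applies. ∎

### 3.3 Complexity with an exact oracle

Let $N$ be the number of rejections in a run. For a set $I$ of counter values, let $V_I$ be the sum of the directions obtained while $s\in I$. Put
$$\Sigma=\sum_{j=0}^J\beta_j\sum_{I\in\mathcal I_j}\|V_I\|,\qquad N_0=(96K\ell)^2.$$

**Proposition 3.1.** *Assume (A1) and (A2), and suppose that $x_0$ is not nearly stationary. Then the run terminates almost surely, and*
$$\mathbb EN\le N_0,\qquad\mathbb E\Sigma\le2\ell^2d^2/\mu.$$

*Proof.* First truncate the run after a fixed number of trials. By (3.2),
$$z_k-y=\sum_j\big(-\Pi_j(\eta V_j)-b_j\big),\qquad b_j=\alpha_j(q_j-p_j).$$
The vector $b_j$ is constant on each $j$-block, and $\|b_j\|\le\beta_j$. Apply Lemma 2.4 to every block of every level, and add the results. There are $4^{J-j}$ blocks of level $j$, and $4^{J-j}\beta_j^2\le d^2$. Hence
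$$\sum_{k\text{ rejected}}\langle v_k,z_k-y\rangle+\Sigma\le\frac{2\ell^2d^2}\mu+\frac\mu2\sum_{k\text{ rejected}}\|v_k\|^2,$$
where $y$ is evaluated at trial $k$.

The vector $z_k-y$ is determined before $v_k$ is drawn. By Lemma 3.2 and (A2), each inner product has conditional mean at least $\mu$. Therefore
$$\frac\mu2\,\mathbb EN+\mathbb E\Sigma\le\frac{2\ell^2d^2}\mu.$$
Now remove the truncation. Monotone convergence gives $\mathbb EN\le4\ell^2d^2/\mu^2=N_0$, so the run terminates almost surely. Fatou's lemma gives the bound on $\mathbb E\Sigma$. ∎

**Theorem 3.1.** *Let $0<\varepsilon\le L$. There is a deterministic algorithm that, for every $n$ and every $f\in\mathcal F_n(L,\rho,\Delta)$, returns a nearly $\varepsilon$-stationary point after*
$$O\left(\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\frac{L^2}{\varepsilon^2}\log^2\frac{2L}\varepsilon\right)$$
*calls to an exact oracle.*

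*Proof.* Run Algorithm 1 from the origin. Whenever a run is completed, start another from its output. If a run makes more than $N_0$ rejections, stop and return its center.

There is no randomness, so Proposition 3.1 shows that the returned center is nearly stationary. Each completed run decreases $f$ by at least $Sr_0/2=1/128$. The number of calls is thus at most $(128\bar\Delta+1)(N_0+S+1)$. ∎

## 4 Stochastic subgradients

Without function values, we must produce the estimates $F_k$ by integrating noisy gradients along the path of trial points. The error then grows with the length of that path. A single run has about $K^2$ acceptances, and Lemma 3.1 only bounds the jump after each by $O(1/K)$. We show that the expected total length is nevertheless polylogarithmic in $K$.

### 4.1 The length of a run

**Lemma 4.1.** *Let $I$ be an $i$-block. Define $\xi_0=0$ and*
$$\xi_{s+1}=\sum_j\alpha_j\xi_{[s]_j}+\mathbf 1_I(s)\qquad(0\le s<S).$$
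*Then $\sum_s|\xi_{s+1}-\xi_s|\le3\ell\,2^i$.*

*Proof.* Consider a $k$-block, with first element $a$, on which $\mathbf 1_I$ is constant. On this block the recursion reads
$$\xi_{s+1}=\sum_{j<k}\alpha_j\xi_{[s]_j}+2^{-k}\xi^*$$
for a constant $\xi^*$. We claim that $\xi_a,\dots,\xi_{a+4^k}$ moves monotonically towards $\xi^*$ without passing it.

For $k=0$ we have $\xi_{a+1}=\xi^*$. For $k\ge1$, consider one of the four $(k-1)$-blocks inside the given block, with first element $a'$. Since $\alpha_{k-1}=2^{-k}$, the recursion on it has the same form, with target $\frac12(\xi_{a'}+\xi^*)$. The claim follows by induction on $k$.

The sequence vanishes up to the start of $I$, and its target on $I$ is $2^i$. All later terms are convex combinations of earlier ones. Hence $0\le\xi_s\le2^i$ throughout. The indices after $I$ split into at most $3J$ blocks. The sequence is monotone on each of these and on $I$, so its variation is at most $(3J+1)2^i$. ∎

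**Proposition 4.1.** *Under the hypotheses of Proposition 3.1, the length $\Lambda=\sum_k\|z_{k+1}-z_k\|$ of the run satisfies $\mathbb E\Lambda\le3\ell^3$.*

*Proof.* The accepted points satisfy
$$x_{s+1}=\sum_j\alpha_jx_{[s]_j}-W_s,\qquad W_s=\sum_j\Pi_j\big(\eta V_{[[s]_j,\,s+1)}\big).$$
Write the $j$-th summand of $W_s$ as a telescoping sum, by moving the right endpoint of the interval through
$$[s]_j\le[s]_{j-1}\le\dots\le[s]_0=s<s+1.$$

The increment from $[s]_{i+1}$ to $[s]_i$ depends on $s$ only through its $i$-block $I$. Since $\Pi_j$ is nonexpansive, this increment has norm at most $\eta\sum_{I'}\|V_{I'}\|$. Here $I'$ ranges over the $i$-blocks that precede $I$ in the same $(i+1)$-block. The last increment has norm at most $\eta\|V_{\{s\}}\|$, and we assign it to the $0$-block $\{s\}$.

For fixed $j$, each $\|V_{I'}\|$ occurs in these bounds at most four times. Summing over $j$, we obtain vectors $a_I$, indexed by the blocks of all levels, such that
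$$W_s=\sum_{I\ni s}a_I,\qquad\sum_{I\in\mathcal I_i}\|a_I\|\le4\mu\sum_{I\in\mathcal I_i}\|V_I\|.$$
By linearity, $x_s=x_0-\sum_I\xi_s^Ia_I$, where $\xi^I$ is the sequence of Lemma 4.1. By (3.1), $2^i\le2S\beta_i/r$. Proposition 3.1 therefore gives
$$\mathbb E\sum_s\|x_{s+1}-x_s\|\le\frac{24\ell\mu S}r\,\mathbb E\Sigma\le48r\ell^3=\frac34\ell^3.$$

A rejection moves the trial point by at most $\ell\eta\|v_k\|=\mu\|v_k\|$. The total length $\Lambda'$ of these moves satisfies
$$\mathbb E\Lambda'\le\mu N_0=192Kd\ell^2\le\tfrac32\ell^2.$$
The path from $x_s$ to $x_{s+1}$ consists of at most one jump, followed by moves caused by rejections. By the triangle inequality, $\Lambda\le\sum_s\|x_{s+1}-x_s\|+2\Lambda'$. The result follows because $\ell\ge2$. ∎

### 4.2 Complexity with a stochastic oracle

**Lemma 4.2.** *A direction satisfying (A2) can be obtained from $2\lceil K^2\rceil$ stochastic calls.*

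*Proof.* Let $G_1$ and $G_2$ be independent averages of $\lceil K^2\rceil$ calls at the trial point. They have a common mean $g\in\partial f(z_k)$, and $\mathbb E\|G_i-g\|^2\le1$. Put
$$a=\max\{\|g\|,1\},\qquad\nu=\max\{\|G_2\|,1\},\qquad v=\frac{G_1}{3\nu}.$$
We have $|a-\nu|\le\|G_2-g\|$. Hence $\mathbb E\nu\le2a$, and Jensen's inequality gives $\mathbb E(1/\nu)\ge1/(2a)$. This is the condition on $\mathbb Ev$.

Also, $a/\nu\le1+\|G_2-g\|$, so $\mathbb E(a/\nu)^2\le4$. Since $\mathbb E\|G_1\|^2\le2a^2$, we get $\mathbb E\|v\|^2\le8/9$. ∎

**Lemma 4.3.** *Let $\theta,\delta'\in(0,\frac12]$ and $z,z'\in\mathbb R^n$. With $O(K^2\theta^{-2}\log(1/\delta'))$ stochastic calls, one can compute a number $X$ such that, with probability at least $1-\delta'$,*
$$f(z')-f(z)-2\theta\|z'-z\|\le X\le f(z')-f(z).\tag{4.1}$$

*Proof.* We may assume that $t=\|z'-z\|>0$. Let $\zeta$ be the sum of a uniform point of $[z,z']$ and an independent uniform point $u$ of $\bar B(0,\theta t/(4K))$. Put $\tilde f(x)=\mathbb Ef(x+u)$.

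The function $f$ is almost surely differentiable at $\zeta$, so $\langle G(\zeta),z'-z\rangle$ has mean $\tilde f(z')-\tilde f(z)$. This mean differs from $f(z')-f(z)$ by at most $\theta t/2$. The second moment is at most $K^2t^2$.

By Chebyshev's inequality, an average of $\lceil16K^2/\theta^2\rceil$ independent copies lies within $\theta t/2$ of the mean with probability at least $3/4$. Take the median of $O(\log(1/\delta'))$ such averages and subtract $\theta t$. ∎

Sampling gradients on a segment to estimate a difference of values is familiar from [6, 22]. The downward shift is what secures (A1).

**Theorem 4.1.** *Let $0<\varepsilon\le L$ and $0<\delta\le\frac12$, and put $\Gamma=\frac L{\varepsilon\delta}(1+\rho\Delta/\varepsilon^2)$. There is an algorithm that, for every $n$, every $f\in\mathcal F_n(L,\rho,\Delta)$ and every stochastic oracle, makes*
$$O\left(\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\frac{L^4}{\varepsilon^4}\log^{10}\Gamma\right)$$
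*calls and returns a nearly $\varepsilon$-stationary point with probability at least $1-\delta$.*

*Proof.* Set
$$n_1=\lfloor256\bar\Delta\rfloor+1,\qquad n_2=\lceil\log_4(2n_1/\delta)\rceil,\qquad n_3=n_1n_2(8N_0+S+1).$$
In Algorithm 1, obtain the directions from Lemma 4.2. Obtain the increments $F_{k+1}-F_k$ from Lemma 4.3, with $\theta=r/(192\ell^3)$ and $\delta'=\delta/(2n_3)$. Starting from the origin, use the following rules.

- Abort a run once it has more than $8N_0$ rejections or its length exceeds $24\ell^3$. Then try again from the same center.
- After a completed run, move the center to $x_S$.
- Return the center after $n_2$ aborted runs from it, or after $n_1$ completed runs in total.

There are at most $n_3$ trials, each costing $O(K^2\ell^6\log(1/\delta'))$ calls. This gives the stated bound.

To prove correctness, consider an idealized process in which every estimate violating (4.1) is replaced by the exact difference. It agrees with the real process with probability at least $1-\delta/2$, and it satisfies (A1) and (A2). In a completed idealized run,
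$$f(x_S)-f(x_0)\le-\frac r2+2\theta\cdot24\ell^3=-\frac1{256}.$$
Hence $n_1$ runs cannot be completed.

Suppose that a center is not nearly stationary. By Propositions 3.1 and 4.1 and Markov's inequality, each run from it is aborted with conditional probability at most $\frac18+\frac18$. The probability of returning such a center is thus at most $n_14^{-n_2}\le\delta/2$. ∎

**Remark 4.1.** Adding the iterates of online learners [5] and restarting them on intervals of geometric lengths [7] are established techniques. The new ingredients are the anchor points in (3.2), the halving argument of Lemmas 3.1 and 3.2, and the length bound of Proposition 4.1.

## 5 Lower bounds

Our hard function is a maximum of shifted pieces, as in [19]. Several of its other features have precedents:

- nested Huber terms appear in [18], and separated ranges of values in [17];
- the radial term comes from [10];
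- the random rotation follows [3], and the Bernoulli oracle follows [2].

The additional idea is to flatten each piece on a tiny range of values. This preserves weak quasi-convexity and makes each new coordinate easy to hide in noise. Since the flattened ranges are disjoint, the subgradients stay bounded away from zero.

### 5.1 The hard function

In this section, $K$ is a positive integer and $M$ is an even integer with $8\le M\le K^2/8$. Put $T=MK^2$ and $\tau=1/(8K^3)$.

Choose an odd $C^1$ function $\varphi$ with $1/K\le\varphi'\le1$, such that $\varphi'(t)=1/K$ for $|t|\le K\tau$ and $\varphi'(t)=1$ for $|t|\ge2K\tau$. Then
$$|\varphi(t)|\le|t|,\qquad|\varphi(t)-t|\le2K\tau=\frac1{4K^2}.$$
Let $H(t)=t^2/2$ for $0\le t\le K$, and $H(t)=Kt-K^2/2$ for $t\ge K$. For $y\in\mathbb R^T$ and $0\le i\le T$, put
$$P_i=\sum_{k>i}(y_k-\tau)_+e_k,\qquad Q_i=\sum_{k>i}(-y_k-\tau)_+e_k.$$
For $1\le i\le T$, define
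$$\psi_i(y)=Ky_i+H(\|P_i\|)-H(\|Q_i\|),\qquad h_i(y)=-\frac i{K^2}-\varphi(\psi_i(y)).$$
Finally, let
$$h_0(y)=3K\|Q_0\|-M,\qquad h=\max_{0\le i\le T}h_i.$$
We call $i$ *active* at $y$ if $h_i(y)=h(y)$. Where $Q_0=0$, we write $\nabla h_0=0$; this is a subgradient of the convex function $h_0$.

Each of $H(\|P_i\|)$ and $H(\|Q_i\|)$ is the Moreau envelope of $K$ times the distance to a convex set. It is therefore convex and $K$-Lipschitz, with a $1$-Lipschitz gradient. Thus $-\psi_i$ is $1$-weakly convex. By Lemma 2.1, $h$ is $1$-weakly quasi-convex. It is also $3K$-Lipschitz, with $h(0)\le0$ and $h\ge-M$.

**Lemma 5.1.** *Let $0\le m<T$, and suppose that $|y_k|\le\tau$ for all $k>m$.*

1. *No index $i>m+1$ is active, and $\nabla h_{m+1}(y)=-e_{m+1}$. For $i\le m$, the vector $\nabla h_i(y)$ is supported on $\{1,\dots,m\}$.*
2. *If $m\le T/2$, then $h>-M$ on $\bar B(y,1)$.*

*Proof.* For $i>m$ we have $P_i=Q_i=0$ and $h_i(y)=-i/K^2-y_i$. Since $2\tau<K^{-2}$, the largest of these values occurs only at $i=m+1$. The assertions about gradients follow from the definitions.

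For the second part, let $\|y'-y\|\le1$. Some index $i$ with $T/2<i\le T/2+K^2$ satisfies $|y_i'-y_i|\le1/K$. Also, $\|P_i(y')\|\le1$. Hence $\psi_i(y')\le K\tau+\frac32\le2$, and $h_i(y')\ge-M/2-3>-M$. ∎

**Lemma 5.2.** *If $h(y)>-M$, there is a vector $w$ with $\|w\|\le6$ and $\langle y,w\rangle\le18K$ such that $\langle\nabla h_i(y),w\rangle\le-1$ for every active $i$.*

*Proof.* All the vectors $\nabla h_i(y)$ have nonpositive entries. We may therefore handle different active indices by different nonnegative vectors and add these vectors. We construct $w=w_0+w_1+w_2+w_3$, where a term is zero if its case does not occur.

If $0$ is active, then $Q_0\ne0$, and we take $w_0=Q_0/\|Q_0\|$. This handles the index $0$, and $\langle y,w_0\rangle\le0$.

Let $\mathcal A$ be the set of active indices $i\ge1$, which we may assume to be nonempty. Put $t=h(y)$ and let $i\in\mathcal A$. We have $-y_i\le\|Q_0\|+\tau$ and $H(\|Q_i\|)\le K\|Q_0\|$. Therefore
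$$3K\|Q_0\|-M\le h_i(y)\le-K^{-2}+K\tau+2K\|Q_0\|,$$
and so $K\|Q_0\|\le M$. Since $h_i(y)>-M$, we also have $\psi_i\le M+2K\tau$. It follows that
$$Ky_i+H(\|P_i\|)\le2M+2K\tau,\qquad H(\|P_i\|)\le3M+3K\tau\le K^2/2.$$
Consequently,
$$y_i\le K,\qquad\|P_i\|\le K,\qquad\|Q_i\|\le K.\tag{5.1}$$
Both Huber terms are thus in their quadratic range. With $Z_i=P_i+Q_i$, we obtain
$$\nabla\psi_i=Ke_i+Z_i,\qquad|\psi_i-Ky_i|\le\tfrac12\|Z_i\|^2.$$

*Case I: the indices $i\in\mathcal A$ with $\|Z_i\|\ge1$.* Let $i_1$ be the largest of them, and take $w_1=Z_{i_1}/\|Z_{i_1}\|$. For each such $i$, the vectors $Z_i$ and $Z_{i_1}$ agree beyond coordinate $i_1$. Hence $\langle\nabla\psi_i,w_1\rangle\ge1$.

*Case II: the set $\mathcal A'$ of the remaining indices of $\mathcal A$.* For $i\in\mathcal A'$,
$$|Ky_i+t+i/K^2|=|Ky_i-\varphi(\psi_i)|\le\tfrac12+2K\tau.$$
At most $4K^2$ integers satisfy $|t+i/K^2|<2$. Every other $i\in\mathcal A'$ has $|y_i|-\tau\ge1/K$. Since $\|Z_{\min\mathcal A'}\|<1$, there are at most $K^2$ such indices. Thus $|\mathcal A'|\le5K^2$. Take $w_2=K^{-1}\sum_{i\in\mathcal A'}e_i$. Then $\|w_2\|\le\sqrt5$, and $\langle\nabla\psi_i,w_2\rangle\ge1$ for $i\in\mathcal A'$.

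These two cases handle every $i\in\mathcal A$ with $\varphi'(\psi_i)=1$. If $\varphi'(\psi_i)<1$, then $|t+i/K^2|=|\varphi(\psi_i)|<1/(4K^2)$. At most one index satisfies this inequality. For that index take $w_3=e_i$, so that $\langle\nabla h_i,w_3\rangle=-K\varphi'(\psi_i)\le-1$.

We have $\|w\|\le3+\sqrt5<6$. The vectors $w_1,w_2,w_3$ are supported on the coordinates $k\ge\min\mathcal A$. By (5.1), the positive part of $y$ on those coordinates has norm at most $2K+\tau\sqrt T\le3K$. Hence $\langle y,w\rangle\le18K$. ∎

Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $u_1,\dots,u_T$. Put $R=500K^2$ and
$$f_U(x)=\max\{h(U^\top x),\ 6K(\|x\|-R)\}.$$
Then $f_U\in\mathcal F_n(6K,1,M)$. Each piece is $C^1$ or convex. Hence $f_U$ is Clarke regular, and $\partial f_U$ is the convex hull of the subdifferentials of the active pieces [4, Proposition 2.3.12]. Since $h(U^\top x)\le3K\|x\|$, only the radial piece is active when $\|x\|>2R$.

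**Lemma 5.3.** *If $h(U^\top x)>-M$ or $\|x\|>2R$, then every $g\in\partial f_U(x)$ satisfies $\|g\|\ge1/14$.*

*Proof.* The case $\|x\|>2R$ is immediate. Otherwise, take $w$ from Lemma 5.2 at $y=U^\top x$. If the radial piece is inactive, then $\langle g,Uw\rangle\le-1$, so $\|g\|\ge1/6$.

If the radial piece is active, then $\|x\|\ge R/2$. The vector $Uw-x/(6K\|x\|)$ has norm at most $7$. Its inner product with the radial gradient is at most $108K^2/(250K^2)-1\le-\frac12$. Its inner product with any other active gradient is at most $-1+\frac12$. Thus $\|g\|\ge1/14$. ∎

### 5.2 Optimality of the two exponents

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c\min\{L,\sqrt{\rho\Delta}\}$. Then there is a dimension $n$, polynomial in $L/\varepsilon$, such that no randomized algorithm making at most*
$$c\,\min\{\rho\Delta,L^2\}\,\frac{L^4}{\varepsilon^6}$$
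*calls returns a nearly $\varepsilon$-stationary point with probability at least $\frac12$ for every $f\in\mathcal F_n(L,\rho,\Delta)$ and every stochastic oracle. This remains true if each call also returns $f(x)$ exactly.*

*For exact oracles, the same statement holds with $c\min\{\rho\Delta,L^2\}L^2/\varepsilon^4$ calls.*

*Proof.* Let $p=K^{-2}$ in the stochastic case and $p=1$ in the exact case. Draw $U$ uniformly among the matrices with orthonormal columns. Independently, draw independent Bernoulli variables $\chi_1,\chi_2,\dots$ with mean $p$. Put $m_0=0$ and $m_k=\chi_1+\dots+\chi_k$.

*Step 1: the oracle.* At the $k$-th query $x$, the oracle returns $f_U(x)$ and the following vector. If the radial piece is active, it returns the gradient of that piece. Otherwise, let $i$ be the smallest index active at $y=U^\top x$. The oracle returns $U\gamma$, where
$$\gamma=\begin{cases}-(\chi_k/p)\,e_i,&\text{if }i\ge1\text{ and }|y_l|\le\tau\text{ for all }l\ge i,\\ \nabla h_i(y),&\text{otherwise.}\end{cases}$$
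In the first case, $\nabla h_i(y)=-e_i$. So the mean always lies in $\partial f_U(x)$, and the second moment is at most $(6K)^2$. By regularity, the mean equals $\nabla f_U(x)$ wherever this gradient exists. For $p=1$, the oracle is exact.

By Lemma 5.1, if $|y_l|\le\tau$ for all $l>m_{k-1}$, then $\gamma$ vanishes beyond coordinate $m_k$.

*Step 2: the remaining columns stay hidden.* Define a *censored* oracle that always sets the coordinates of $\gamma$ beyond $m_k$ to zero. Run the algorithm against it for $N=\lfloor T/(8p)\rfloor$ calls. Denote the queries by $x_1,\dots,x_N$ and the output by $x_{N+1}$. Let $\mathcal E$ be the event that
$$|\langle u_i,x_k\rangle|\le\frac{\tau\|x_k\|}{3R}\qquad\text{for all }k\le N+1\text{ and }i>m_{k-1}.$$

Fix the algorithm's random seed, the variables $\chi_k$, and an index $i$. Let $k^*$ be the largest $k\le N+1$ with $m_{k-1}<i$. For $k\le k^*$, the point $x_k$ is a function of
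$$\mathcal H_{k-1}=(u_1,\dots,u_{i-1},U^\top x_1,\dots,U^\top x_{k-1}).$$
Put $E_k=\operatorname{span}(u_1,\dots,u_{i-1},x_1,\dots,x_k)$, and let $\pi_k$ be the projection onto $E_k$.

Given $\mathcal H_{k-1}$, the law of $U$ is invariant under the orthogonal maps that fix $E_{k-1}$ pointwise. This is clear for $k=1$. It persists by induction, because the maps that also fix $x_k$ preserve the new observation $U^\top x_k$. Hence
$$\mathbb E\big(\|\pi_ku_i\|^2-\|\pi_{k-1}u_i\|^2\big)\le\frac1{n-T-N}.$$
We have $\pi_0u_i=0$, and $|\langle u_i,x_k\rangle|\le\|\pi_{k^*}u_i\|\,\|x_k\|$ for $k\le k^*$. Markov's inequality and a union bound over $i$ give
$$\mathbb P(\mathcal E^c)\le\frac{9R^2T(N+1)}{\tau^2(n-T-N)}.$$
This is at most $1/8$ for some $n$ polynomial in $K$.

*Step 3: the output fails.* On $\mathcal E$, the censored run coincides with the true run. Indeed, Step 1 covers the queries of norm at most $3R$, and the radial piece answers all the others.

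By Markov's inequality, $\mathbb P(m_N>T/2)\le1/4$. So with probability at least $5/8$, both $\mathcal E$ and $m_N\le T/2$ hold. There are then two possibilities.

- If $\|x_{N+1}\|\le3R$, Lemma 5.1 gives $h(U^\top x)>-M$ on $\bar B(x_{N+1},1)$.
- Otherwise, $\|x\|>2R$ on that ball.

In both cases, Lemma 5.3 shows that all Clarke subgradients on the ball have norm at least $1/14$. By averaging, some fixed $U$ has this property with probability at least $5/8$.

*Step 4: scaling.* Let $a=15\varepsilon/\rho$ and $f(x)=\rho a^2f_U(x/a)$, and scale the oracle accordingly. Choose $K=\lfloor L/(90\varepsilon)\rfloor$. Let $M$ be the largest even integer not exceeding
$$\min\{\rho\Delta/(225\varepsilon^2),\ K^2/8\}.$$
For small $c$ we have $M\ge8$. Moreover, $f\in\mathcal F_n(L,\rho,\Delta)$, and the oracle has second moment at most $L^2$.

On the event of Step 3, all subgradients within distance $a\ge\varepsilon/\rho$ of the output have norm at least $15\varepsilon/14>\varepsilon$. Finally, $N=\lfloor MK^2/(8p)\rfloor$ has the asserted order in both cases. ∎

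**Remark 5.1.** The function $h$ also shows why methods for Goldstein stationarity do not solve our problem. For $1\le i\le K$, the point $K^{-1}(e_1+\dots+e_{i-1})$ has norm at most $K^{-1/2}$, and the gradient of $h$ there is $-e_i$. The average of these gradients has norm $K^{-1/2}$. So the origin is Goldstein stationary with tolerances that tend to zero as $K$ grows. Yet, by Lemmas 5.1 and 5.2, every subgradient of $h$ on $\bar B(0,1)$ has norm at least $1/6$.

## 6 Conclusion

Weak quasi-convexity suffices for dimension-free computation of nearly stationary points of Lipschitz functions. With exact information, the optimal exponent is $4$, as for weakly convex functions, and a deterministic method attains it. With stochastic subgradients, the optimal exponent is $6$, so the two classes have different complexities.

We have not determined whether the logarithmic factors are necessary. We also leave open whether the stochastic lower bound remains linear in $\Delta$ when $\Delta$ is much larger than $L^2/\rho$.
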